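# NEAR-OPTIMAL JOB NUMBERINGS FOR GREEDY MEAN FLOW-TIME SCHEDULING ON NON-IDENTICAL PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clark proved that his greedy algorithm QAD minimizes the mean flow-time of n jobs on m non-identical machines if the jobs are suitably numbered. We show that most of the numbering can be left arbitrary at small cost. For 0 < ε ≤ 1, the jobs can be divided into O((m + log n)/ε) ordered classes so that every numbering respecting the classes brings QAD within a factor 1 + ε of the optimum. For fixed m ≥ 2, small ε, and n ≥ ε⁻², this is best possible up to a constant factor. We also show that sorting by minimum processing time has worst-case ratio Θ(min{n^{1/4}, m^{1/3}}), and that no rule which sorts by a function of a job's own processing times does asymptotically better. This improves Clark's bound of (n+1)/2 and disproves his conjectured bound of 2.

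## 1. INTRODUCTION

We consider n independent jobs, all present at time zero, to be run without preemption on m machines. Job i needs time $p_{ij}>0$ on machine j, and these times form row i of an array P. The flow-time of a job is the time at which it finishes. We wish to minimize the sum of the flow-times, whose least value is denoted by $F_{OPT}$.

Say that a job occupies *slot* (j,k) if it runs kth from the end on machine j. Its processing time is then counted in k flow-times. Total flow-time is therefore the sum of the *contributions* $kp_{ij}$ of the jobs.

Clark's Quick And Dirty (QAD) algorithm [6] keeps a coefficient $h_j$, initially 1, for each machine. It takes the jobs in numerical order. For job i it chooses a machine j minimizing $h_jp_{ij}$, puts the job in slot $(j,h_j)$, and adds 1 to $h_j$. Ties are broken by any fixed rule depending only on the row and the coefficients. We write α(i), $k_i$, and $C_i$ for the machine, coefficient, and contribution that job i receives, so that $F_{QAD}=\sum C_i$. The variant QAD\* afterwards puts each machine in shortest-first order, which cannot increase total flow-time.

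The numbering matters. On the rows (4,5), (3,9), in that order, QAD pays 4 + 6 = 10. In the opposite order it pays 3 + 5 = 8, which is optimal.

Clark's principal theorem is that some numbering always makes QAD optimal. He also showed that a bad numbering can lose a factor arbitrarily close to n. For the rule MIN, which sorts by non-increasing row minimum, he proved a ratio below (n+1)/2 and conjectured a ratio below 2. He asked whether sorting by some function of a row could guarantee optimality, or whether more information about P is needed.

To measure how much of the numbering matters, define a *grouping* to be a partition of the jobs into an ordered list of classes. A numbering *conforms* to the grouping if it lists the classes in order, with the jobs inside each class arranged arbitrarily. The grouping is *ρ-safe* if $F_{QAD}\le\rho F_{OPT}$ for every conforming numbering. Clark's theorem gives a 1-safe grouping with n classes. Our main theorem gives a (1+ε)-safe grouping with O((m + log n)/ε) classes.

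The scheduling problem itself is solvable in polynomial time, as shown by Horn [10] and by Bruno, Coffman, and Sethi [4]; see also Fakcharoenphol, Laekhanukit, and Nanongkai [8]. Our subject is the numberings, and we make no claim about running time. The closest later work known to us is the following. Caragiannis and Rathi [5] prove an analogue of Clark's theorem for serial dictatorship in weighted matching. Dürr, Konrad, and Renault [7] replace rankings by ordered categories in online matching. Bampis et al. [1] study inexact job orders as encodings of greedy schedules. Our models of sorting rules are adapted from priority algorithms [3] and their extension with advice [2]. We know of no earlier improvement of Clark's bounds for QAD.

Section 2 proves a lower bound on the number of classes for two machines. Section 3 proves the main theorem. Section 4 determines the worst-case order of MIN and shows that no deterministic row-sorting rule improves on it. Section 5 treats rules that use random choices or information about the whole array, and Section 6 concludes.

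Throughout, S denotes an optimal schedule. In S, job i runs on machine σ(i), takes time $q_i=p_{i,\sigma(i)}$, and finishes at $f_i$. We put $F=F_{OPT}=\sum f_i$ and $W=\sum q_i\le F$.

## 2. TWO MACHINE CASE

Suppose that every job is slightly faster on one of two machines. QAD keeps the two coefficients nearly equal, so it misplaces about half of any long run of jobs that favor the same machine. A safe grouping must therefore interleave the two kinds of job finely.

**Theorem 2-1.** Let 0 < ε ≤ 1/160, and let n ≥ ε⁻² be even. There is an n by 2 array for which every (1+ε)-safe grouping has more than (ln n)/(2560ε) classes.

*Proof.* Put η = 40ε ≤ 1/4 and N = n/2, and let $H_k$ be the kth harmonic number. For each s = 1,…,N take a job of type 1 with row $s^{-2}(1,\,1+\eta)$ and a job of type 2 with row $s^{-2}(1+\eta,\,1)$. Putting them in slots (1,s) and (2,s) shows that $F\le 2H_N$.

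Consider a grouping with K ≤ (ln n)/(2560ε) classes. Within each class, number the jobs of type 1 first. Call a job *misplaced* if QAD puts it on its slower machine.

A job with parameter s and coefficient k contributes $z/s^2$, where z = (1+η)k if it is misplaced and z = k otherwise. We have $z/s^2\ge 2/s-1/z$. Also $\sum 1/k_i\le 2H_N$, because no coefficient is used more than twice. Summing, and using $k_i\le i$, gives

$$F_{QAD}\ \ge\ 4H_N-\sum_i\frac1{k_i}+\frac{\eta}{1+\eta}\sum_{i\text{ misplaced}}\frac1{k_i}\ \ge\ 2H_N+\frac{4\eta}5\sum_{i\text{ misplaced}}\frac1i. \tag{1}$$

Let $\Delta_i$ be the value of $h_1-h_2$ after i jobs. If job i goes to machine 1, then just beforehand $h_1\le(1+\eta)h_2$, so $\Delta_i\le\eta i+1$. Otherwise $\Delta_i<\Delta_{i-1}$. By induction and symmetry, $|\Delta_i|\le\eta i+1$ for all i. Hence $|\Delta_i|\le2\eta i$ for $i\ge i_0=\lceil1/\eta\rceil$.

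Let $\chi_i$ be −1 if job i is misplaced and +1 otherwise. If jobs x+1,…,y all have the same type and $x\ge i_0$, summation by parts gives

$$\Big|\sum_{i=x+1}^y\frac{\chi_i}i\Big|=\Big|\frac{\Delta_y}y-\frac{\Delta_x}{x+1}+\sum_{i=x+1}^{y-1}\frac{\Delta_i}{i(i+1)}\Big|\le4\eta+2\eta\sum_{i=x+1}^y\frac1i. \tag{2}$$

Put $\Lambda=H_n-H_{i_0}$. Since $H_{i_0}\le1+\ln(2/\eta)\le\ln(1/\varepsilon)\le H_n/2$, we have $\Lambda\ge H_n/2$, and so K ≤ Λ/(32η). The jobs after $i_0$ form at most 2K runs of constant type. Thus (2) yields

$$\sum_{i>i_0}\frac{\chi_i}i\le8\eta K+2\eta\Lambda\le\frac34\Lambda.$$

The last sum in (1) is therefore at least $\Lambda/8\ge H_n/16$. It follows that $F_{QAD}\ge2H_N+2\varepsilon H_n>(1+\varepsilon)F$. ■

The same bound holds for every m ≥ 2, since we may add columns whose entries are too large ever to be used.

## 3. THE GENERAL CASE

We first sharpen Clark's theorem by showing that the optimal numbering can be made to run backward through time on all machines at once. We then bound the harm done by disorder among jobs that finish at nearly the same time.

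The first lemma isolates the exchange step in Clark's proof. It is also the trading-cycle step of Gale, described in [12].

**Lemma 3-1.** Fix the coefficients $h_1,\dots,h_m$, and suppose that the jobs of a non-empty set J hold distinct machines. They can be reassigned to distinct machines so that each either keeps its machine or gets the one QAD would choose for it, and so that at least one holds the machine QAD would choose for it.

*Proof.* If QAD's choice for some job is held by no job of J, move that job there. Otherwise let each job point to the holder of its chosen machine. The pointers contain a cycle, possibly of length one. Give each job on the cycle its chosen machine. ■

**Theorem 3-1.** For every P there are a numbering under which QAD produces an optimal schedule S, and times $t_1\ge t_2\ge\dots\ge t_n$, such that

$$f_i-q_i\le t_i\le f_i\qquad(i=1,\dots,n). \tag{3}$$

*Proof.* As in [4,10], consider assignments of the jobs to distinct slots (j,k), 1 ≤ k ≤ n+1, at cost $kp_{ij}$. Because the times are positive, a cheapest assignment fills an initial segment of the slots of each machine. The cheapest assignments are thus exactly the optimal schedules.

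By linear programming duality for the assignment problem, there are numbers $u_i$ and prices $v_{jk}\ge0$ with

$$u_i\le kp_{ij}+v_{jk}\quad\text{for all } i,j,k. \tag{4}$$

By complementary slackness, in every optimal schedule (4) is an equality for each job in its own slot, and every empty slot has price 0.

We first compare neighboring prices, as in [8, Claim 2.4]. Suppose an optimal schedule fills slots 1,…,N of machine j with jobs of lengths $\pi_1,\dots,\pi_N$. Applying (4) to each job and the adjacent slots gives

$$v_{jk}-v_{j,k+1}\le\pi_k\quad(k\le N),\qquad v_{jk}-v_{j,k+1}\ge\pi_{k+1}\quad(k<N).$$

Since $v_{jN}\ge0$ and all later prices vanish, $v_{jk}$ is non-increasing in k, and

$$\pi_{k+1}+\dots+\pi_N\le v_{jk}\le\pi_k+\dots+\pi_N\qquad(k\le N). \tag{5}$$

So the price of an occupied slot lies between the starting and finishing times of its job.

We now build the numbering. Suppose that QAD has placed the jobs numbered so far as in some optimal schedule, and that some jobs remain. Put $t=\max_jv_{j,h_j}$. Let J be the set of jobs which that schedule puts in slots $(j,h_j)$ of price t. If t > 0, such slots are occupied. If t = 0, all the slots $(j,h_j)$ qualify, and at least one is occupied. Hence J is not empty.

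Let i ∈ J hold machine j, and let l be QAD's choice for it. Then $h_lp_{il}\le h_jp_{ij}$ and $v_{l,h_l}\le t$. But (4) gives

$$h_jp_{ij}+t=u_i\le h_lp_{il}+v_{l,h_l},$$

so both inequalities are equalities. In particular, slot $(l,h_l)$ is empty or belongs to a job of J.

The reassignment of Lemma 3-1 therefore produces another assignment to distinct slots, of the same cost, without moving any numbered job. In this optimal schedule some job of J holds the slot that QAD would give it. Number that job next, and take t as its time.

The successive values of t do not increase, since the coefficients only grow. At the end QAD has produced an optimal schedule in which $t_i$ is the price of job i's slot. Now (5) gives (3). ■

The next lemma holds for any numbering, however far QAD's choices are from S.

**Lemma 3-2.** Fix a numbering, and let T = {s+1,…,n}. Let $x_j$ be the number of jobs among the first s that QAD puts on machine j. Let $W_j$ be the sum of $q_i$ over those i ∈ T with σ(i) = j. If $b_{s+1}\ge\dots\ge b_n$ and $b_i\ge f_i$ for all i ∈ T, then

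$$\sum_{i\in T}C_i\le\sum_j(x_j+1)W_j+\sum_{i\in T}b_i. \tag{6}$$

In particular, when s = 0,

$$F_{QAD}\le W+\sum_ib_i. \tag{7}$$

*Proof.* QAD could have chosen σ(i) for job i. For i ∈ T this gives

$$C_i\le q_i\big(x_{\sigma(i)}+1+\#\{l\in T: l<i,\ \alpha(l)=\sigma(i)\}\big).$$

Sum over i and interchange the order of summation:

$$\sum_{i\in T}C_i\le\sum_j(x_j+1)W_j+\sum_{l\in T}\ \sum_{i>l,\ \sigma(i)=\alpha(l)}q_i.$$

For fixed l, the jobs in the inner sum share one machine in S, and all finish by time $b_l$. Their total length is at most $b_l$. ■

We can now prove the main theorem.

**Theorem 3-2.** Let P be any n by m array, let 0 < ε ≤ 1, and put G = ⌈4 ln(n+1)/ε⌉.

(a) P has a (1+ε)-safe grouping with at most 3m/ε + G classes.

(b) P has a (2+ε)-safe grouping with at most G classes.

*Proof.* Take S and the times $t_i$ from Theorem 3-1. Put δ = ε/3 and

$$\theta_a=\frac Fn\big((1+\delta)^a-1\big),\qquad a=0,\dots,G.$$

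Since ln(1+δ) ≥ δ/(1+δ) ≥ ε/4, we have $\theta_G\ge F$. Each $f_i$ therefore lies in one interval $(\theta_{a-1},\theta_a]$, and we put $b_i=\theta_a$. That interval has length $\delta(\theta_{a-1}+F/n)\le\delta(f_i+F/n)$. Hence

$$\sum_i(b_i-f_i)\le2\delta F. \tag{8}$$

For (b), put jobs with equal $b_i$ in one class, and list the classes by decreasing $b_i$. By (7) and (8), every conforming numbering has $F_{QAD}\le W+(1+2\delta)F\le(2+\varepsilon)F$.

For (a), put τ = δF/m and divide the jobs into three sets:

$$J_1=\{i:t_i\ge\tau\},\qquad J_2=\{i:t_i<\tau<f_i\},\qquad T=\{i:t_i<\tau,\ f_i\le\tau\}.$$

Each job of $J_1\cup J_2$ will form a class by itself. All these jobs have $f_i\ge\tau$, so there are at most F/τ = 3m/ε of them.

List $J_1$ first, in the order of Theorem 3-1. It is an initial segment of that numbering, so QAD places it exactly as S does. Let it fill slots $1,\dots,y_j$ of machine j.

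By (3), each job of $J_2$ starts before τ and finishes after τ in S. The number $e_j$ of such jobs on machine j is thus 0 or 1. If there is one, it runs after all jobs of T on that machine, so it occupies slot $(j,y_j+1)$.

To order $J_2$, let each of its jobs initially hold its machine in S. Apply Lemma 3-1, list next a job that holds QAD's choice, and repeat with the remaining jobs. A reassignment never raises the value $h_jp_{ij}$ held by a job. Placing a job does not change the coefficient of a machine held by another. So each job of $J_2$ contributes no more than it does in S. If QAD puts $z_j$ of these jobs on machine j, then $\sum z_j=\sum e_j$.

Finally, list T in at most G classes by decreasing $b_i$, and consider any conforming numbering. In S, the jobs of T on machine j run first and are followed by $y_j+e_j$ other jobs. Their total contribution in S is therefore

$$\sum_j(y_j+e_j)W_j+\sum_{i\in T}f_i.$$

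Subtract this from (6), with $x_j=y_j+z_j$. Since the other jobs contribute no more than in S,

$$F_{QAD}-F\le\sum_j(z_j+1-e_j)W_j+\sum_{i\in T}(b_i-f_i).$$

The factors $z_j+1-e_j$ are non-negative and sum to m, and each $W_j$ is at most τ. With (8), this gives $F_{QAD}-F\le m\tau+2\delta F=\varepsilon F$. ■

Thus, in the range of ε and n covered by Theorem 2-1, and for 2 ≤ m = O(log n), the worst-case number of classes needed for ratio 1+ε is Θ((log n)/ε).

## 4. WORST CASE PERFORMANCE

The groupings of Section 3 are built from an optimal schedule. We now ask what can be achieved by sorting on the rows alone, beginning with MIN. Integrals run from 0 to ∞ unless marked otherwise. Put

$$N_j(t)=\#\{i:\sigma(i)=j,\ q_i>t\}.$$

**Lemma 4-1.** In a schedule with total flow-time F′, give each job a positive number $z_i$ no greater than its processing time in that schedule. Let $Z_j(t)$ count the jobs on machine j with $z_i>t$. Then $\sum_j\int Z_j^2\le2F'$. In particular, $\sum_j\int N_j^2\le2F$.

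*Proof.* The jobs counted by $Z_j(t)$ have distinct slot numbers, whose sum is at least $Z_j(t)^2/2$. Integrate over t and sum over j. A job in slot (j,k) is counted with total weight $kz_i$, which is at most its contribution. ■

**Lemma 4-2.** Fix a numbering and a positive integer λ, and let $D=\{i:k_i\ge\lambda\}$. If $\mu_1\ge\dots\ge\mu_n\ge0$ and $C_i\le q_i+\mu_i$ for all i, then

$$F_{QAD}\le\lambda F+\Big(2F\sum_{i\in D}\mu_i\Big)^{1/2}. \tag{9}$$

*Proof.* Let $d_i$ count the jobs l ∈ D with l < i and α(l) = σ(i). When job i is examined, $h_{\sigma(i)}\le\lambda+d_i$. Hence

$$C_i\le\lambda q_i+\min(\mu_i,d_iq_i). \tag{10}$$

Let $Y_j(y)$ count the jobs l ∈ D with α(l) = j and $\mu_l>y$. On the interval $I_j=\{y\ge0:Y_j(y)>0\}$ define $\gamma_j(y)=\int_0^y dz/Y_j(z)$. Since $Y_j$ is non-increasing, $\gamma_j(y)\le y/Y_j(y)$.

Suppose σ(i) = j and $0\le y<\min(\mu_i,d_iq_i)$. Every job l counted by $d_i$ has $\mu_l\ge\mu_i>y$. So $Y_j(y)\ge d_i\ge1$, and $\gamma_j(y)\le y/d_i<q_i$. Consequently

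$$\begin{aligned}\sum_{\sigma(i)=j}\min(\mu_i,d_iq_i)&\le\int_{I_j}N_j(\gamma_j(y))\,dy\\&\le\Big(\int_{I_j}\frac{N_j(\gamma_j(y))^2}{Y_j(y)}\,dy\Big)^{1/2}\Big(\int Y_j\Big)^{1/2}\\&\le\Big(\int N_j^2\Big)^{1/2}\Big(\int Y_j\Big)^{1/2},\end{aligned}$$

by the Cauchy–Schwarz inequality and the substitution $t=\gamma_j(y)$. Sum over j and apply Cauchy–Schwarz again. Since $\sum_j\int Y_j=\sum_{i\in D}\mu_i$, inequality (9) follows from (10), Lemma 4-1, and W ≤ F. ■

**Theorem 4-1.** For every n by m array, however ties between row minima are broken,

$$\frac{F^{MIN}_{QAD}}{F_{OPT}}\le2+\min\{(16m)^{1/3},\ 4.5\,n^{1/4}\}.$$

*Proof.* Call the ratio R, and let $r_1\ge\dots\ge r_n$ be the row minima. Put

$$M(t)=\max_j\#\{i:\alpha(i)=j,\ r_i>t\},\qquad\mu_i=\int_0^{r_i}M(t)\,dt.$$

Lemma 4-1, applied to the QAD schedule, gives $\int M^2\le2RF$.

The $\mu_i$ are non-increasing. Suppose $p_{ij}=r_i$. When job i is examined, the $h_j-1$ jobs already on machine j have row minima at least $r_i$. So $M(t)\ge h_j-1$ for $t<r_i$, and $C_i\le h_jr_i\le q_i+\mu_i$. Lemma 4-2 therefore applies.

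Let A(t) count the jobs i ∈ D with $r_i>t$. Then

$$\sum_{i\in D}\mu_i=\int AM\le\Big(2RF\int A^2\Big)^{1/2}.$$

For every positive integer λ ≤ R, (9) now gives

$$(R-\lambda)^4\le\frac{8R}F\int A^2. \tag{11}$$

We estimate the integral in two ways.

First take λ = 1. Since $r_i\le q_i$, we have $A\le\sum_jN_j$, and so $\int A^2\le m\sum_j\int N_j^2\le2mF$. Thus $(R-1)^4\le16mR$. For R ≥ 2 we have $(R-1)^4\ge R^2(R-2)^2\ge R(R-2)^3$. It follows that $R\le2+(16m)^{1/3}$.

For the second estimate, let $\nu_j$ be the final value of $h_j$. A job counted by A(t) satisfies

$$\lambda t<\lambda r_i\le C_i\le\nu_{\sigma(i)}q_i.$$

Hence $A(t)\le\sum_jN_j(\lambda t/\nu_j)$, where j need only range over the machines used by S. There are at most n of these, so their values $\nu_j$ sum to at most 2n. By Cauchy–Schwarz,

$$\int A^2\le2n\sum_j\int\frac{N_j(\lambda t/\nu_j)^2}{\nu_j}\,dt=\frac{2n}\lambda\sum_j\int N_j^2\le\frac{4nF}\lambda.$$

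Take λ = ⌈R/5⌉, which is at most R because R ≥ 1. Then (11) gives $(R-\lambda)^4\le160n$. Therefore $4R/5-1\le(160n)^{1/4}$, and $R\le2+4.5\,n^{1/4}$. ■

The matching lower bound holds for a large family of rules. An *adaptive rule* chooses, before each step, a real-valued key function on rows. Its choice is deterministic and may depend on n, m, and the rows scheduled so far. The next job is an unscheduled one of greatest key, with ties going to the job listed first in P. Sorting once by a fixed function of the row, such as its minimum, average, or maximum, is a special case.

Given an integer d ≥ 2 and distinct machines a and b, write [a,b] for the row with entry 1 in column a, entry d² in column b, and entry ω elsewhere. We fix ω > nd², so QAD never uses an entry ω.

**Theorem 4-2.** For every adaptive rule and every integer d ≥ 2, there is an array with n = d⁴ + d³ + d and m = d³ + 1 on which both QAD and QAD\* have ratio greater than d/5.

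*Proof.* We build P while running the rule. Call a machine *open* if it has fewer than d jobs. As long as at least two machines are open, append to P a row of greatest current key among all rows [a,b] with a open. QAD puts this job on a, because $h_a\le d<d^2$.

Eventually one open machine c remains, with x < d jobs, and every other machine has exactly d jobs. Append one row [c,j] for each j ≠ c, and d − x further copies of one of these rows. The array now has the stated size.

A machine that is open at some step was open at all earlier steps. So each row chosen in the first phase had, at its step, a key at least that of every row listed after it. On the completed array the rule therefore begins exactly as in the construction.

All remaining jobs go to c, in whatever order they are taken, because $h_c\le d^3+d<(d+1)d^2$. Machine c receives more than d³ unit jobs. Both algorithms thus have total flow-time greater than d⁶/2.

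For comparison, run on each machine j ≠ c its d unit jobs followed by one job [c,j], and leave d unit jobs on c. This gives

$$F_{OPT}\le(3d^3+1)\frac{d(d+1)}2<\frac52d^5.\qquad■$$

**Corollary 4-1.** Over arrays with at most n rows and at most m columns, the worst-case ratio of MIN is $\Theta(\min\{n^{1/4},m^{1/3}\})$ for both QAD and QAD\*. No adaptive rule has a smaller order of growth.

*Proof.* The upper bound is Theorem 4-1. For the lower bound, use Theorem 4-2 with $d=\lfloor\min\{(n/2)^{1/4},(m/2)^{1/3}\}\rfloor$ if d ≥ 2, and the trivial bound 1 otherwise. ■

Taking d = 10 disproves Clark's conjecture. The counterexample does not depend on ties between row minima. Multiplying the rows by strictly decreasing factors close to 1 makes the MIN order unique and changes none of QAD's choices.

## 5. AVERAGE PERFORMANCE

We next average over random choices made by the sorting rule, while the array remains a worst-case one. We also give the rule some information about P.

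A *rule with β bits of advice* first draws a random list of $2^\beta$ key functions. The distribution of the list may depend on n, m, and $F_{OPT}$, but not otherwise on P. The jobs receive independent, identically distributed random labels, and a key is a function of a job's row and label. Each key function sorts the jobs once, with ties in uniformly random order. An adviser who knows P and all the random outcomes selects one of the resulting numberings. Clark's random ordering rule RAND is an example with β = 0.

### 5.1 Rules with little advice

The proof below repeats a hard example in independent blocks, a standard device in lower bounds for advice (see [11]).

**Theorem 5-1.** Let β ≥ 0 be an integer, let d ≥ 2 be even, and put g = 32(β+1). For every rule with β bits of advice, there is an array with n = gd³(d+1) and m = g(d³+1) on which both QAD and QAD\* have expected ratio at least d/2304.

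*Proof.* Divide the machines into g blocks of size d³ + 1. In each block choose a machine c uniformly and independently. For every other machine j of the block, take d jobs [j,c] and one job [c,j].

All these arrays agree up to permutations of rows and columns, so they have the same $F_{OPT}$. The list of key functions is therefore independent of the choices of c. Running the d jobs [j,c] and then [c,j] on machine j shows that

$$F_{OPT}\le gd^3\cdot\frac{3d(d+1)}2\le\frac94gd^5. \tag{12}$$

Condition on the list and fix one key function. We may regard the random tie-breaking as part of the labels. Every job [j,c] goes to j, since $h_j\le d+1<d^2$.

Call [c,j] *blocked* if at least d/2 of the jobs [j,c] precede it, and let B be the number of blocked jobs in a block. A blocked job would contribute more than d³/2 on j. It therefore goes to c unless c already has at least d³/2 jobs. As B ≤ d³, machine c receives at least min(B, d³/2) ≥ B/2 unit jobs. Their total flow-time is at least B²/8.

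Let π(a,b) be the probability that a job [a,b] is preceded by at least d/2 out of d jobs [b,a], all with independent labels. Consider a sorted list of d jobs of each kind. One kind is the first to appear d/2 times, and at least d/2 jobs of the other kind come later. Taking expectations gives d(π(a,b) + π(b,a)) ≥ d/2. Hence

$$E[B]=\frac1{d^3+1}\sum_c\sum_{j\ne c}\pi(c,j)\ge\frac{d^3}4.$$

The values B/d³ for the g blocks are independent and lie in [0,1]. Hoeffding's inequality [9] says that the mean of g such variables falls at least s below its expectation with probability at most $e^{-2gs^2}$. So the mean of B is below d³/8 with probability at most $e^{-g/32}=e^{-\beta-1}$.

With probability at least 1/2, this happens for none of the $2^\beta$ key functions. By convexity, total flow-time is then at least gd⁶/512 whatever the adviser selects. By (12), the expected ratio over the random array is at least d/2304. Some fixed array attains this bound. ■

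On arrays with at most n rows and m columns, every such rule thus has worst-case expected ratio

$$\Omega\Big(\min\Big\{\Big(\frac n{\beta+1}\Big)^{1/4},\ \Big(\frac m{\beta+1}\Big)^{1/3}\Big\}\Big).$$

Random sorting without advice cannot improve on the order of MIN. A bounded ratio requires β + 1 = Ω(min{m,n}).

### 5.2 Rules with a summary of each machine

When n ≥ m, the last bound is within a logarithmic factor of the truth.

**Theorem 5-2.** For n ≥ 2, there is a deterministic rule which, given $F_{OPT}$ and O(m log n) bits of advice, guarantees $F_{QAD}\le10F_{OPT}$, however ties between keys are broken.

*Proof.* The optimal schedule S runs each machine in shortest-first order. Put

$$\varphi_j(p)=p+\int_0^pN_j=p+\sum_{\sigma(l)=j}\min(p,q_l).$$

We claim that $f_i\le\varphi_j(p_{ij})$ for every j. For j = σ(i), this follows from the shortest-first order. For j ≠ σ(i), removing job i from S saves at least $f_i$, and inserting it on j in shortest-first order adds $\varphi_j(p_{ij})$. The claim then follows from optimality.

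Round each $q_l$ up to the nearest number $\tilde q_l$ of the form $F2^{-a}$, where a is an integer and 0 ≤ a ≤ ⌈2 log₂ n⌉. Then $\tilde q_l\le2q_l+F/n^2$. Let $\tilde N_j(t)$ be the number of jobs with σ(l) = j and $\tilde q_l>t$, rounded up to a power of 2 if positive. Each $\tilde N_j$ is a monotone staircase on a grid of side O(log n), so O(log n) bits describe it. These descriptions form the advice.

Sort the jobs by non-increasing key

$$b_i=\min_j\Big(p_{ij}+\int_0^{p_{ij}}\tilde N_j\Big).$$

Since $\tilde N_j\ge N_j$, the claim gives $b_i\ge f_i$. Taking j = σ(i) gives

$$b_i\le q_i+4\sum_{\sigma(l)=\sigma(i)}\min(q_i,q_l)+\frac{2F}n.$$

By the shortest-first order, F equals W plus the sum of $\min(q_i,q_l)$ over unordered pairs of distinct jobs sharing a machine. Hence $\sum b_i\le W+4(2F-W)+2F$. Inequality (7) now gives $F_{QAD}\le10F$. ■

## 6. CONCLUSION

Clark's theorem survives a great deal of disorder. To come within 1+ε of the optimum, it is enough to list O(m/ε) jobs individually and sort the rest into O((log n)/ε) classes. Such an order must, however, draw on the whole array. Sorting by a function of the row alone loses a factor of order at least min{n^{1/4}, m^{1/3}} in the worst case, and MIN already attains that order.

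Several questions remain. We have not shown that the term m/ε in Theorem 3-2(a) is necessary; part (b) removes it only at the price of a ratio near 2. A logarithmic gap separates the two advice bounds when n ≥ m. Finally, our lower bounds cover deterministic rules that re-sort at every step and randomized rules that sort once, but not rules that are both randomized and adaptive.
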